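# Gaussian GSNs: Sharp Limits on Warm-Start Mixing for Well-Conditioned Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Stochastic Network (GSN) combines a simple reconstruction distribution with learned latent variables, which are meant to make its Markov chain mix quickly. We determine how much they can achieve when the reconstruction distribution is a Gaussian, possibly singular. The data have a density $e^{-V}$ on $\mathbb R^d$ with $\|\nabla^2V-I\|\le\alpha$, for any fixed $\alpha\in(0,1/2]$. The latent space is arbitrary, and the encoder may have memory and unlimited computing power. If the two conditions of the GSN consistency theorem must hold to within total variation $\varepsilon\le1/3$, the best warm-start mixing time, in the worst case over the data, is

$$\min\Big\{\,1/\varepsilon,\ \ d^{1/2}\log^{1/6}(1/\varepsilon),\ \ d^{2/3}\Big\}$$

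up to powers of $\log d$. In particular, the exponent for exact GSNs is $2/3$. With isotropic decoders, the exponents $1/6$ and $2/3$ become $1/2$ and $1$. The lower bounds come from a log-concave distribution that is not a mixture of wide Gaussians. The $d^{2/3}$ upper bound comes from a decoder that adds noise in a random subspace of dimension about $d^{1/3}$.

## 1 Introduction

A denoising auto-encoder becomes a generative model when corruption and reconstruction are applied in turn (Bengio et al., 2013b). Alain et al. (2015) extended this construction to GSNs, in which the corrupted input is replaced by a learned latent state. Their Theorem 3 gives two conditions under which the chain preserves the data distribution.

That theorem does not address mixing time. Small moves make reconstruction simple enough for a Gaussian decoder, but a chain that makes small moves needs many of them. The hope behind GSNs is that a good latent representation resolves this conflict, as the experiments of Bengio et al. (2013a) suggest. How fast can the chain be if we are free to choose the best possible representation?

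We answer this question for well-conditioned log-concave data. All rates below are worst-case rates from a warm start, up to powers of $\log d$.

**1 – Intuition:** Section 2 explains why the answer depends on the widths of the Gaussians into which the data distribution can be decomposed.

**2 – Lower bound:** We construct data on which every exact GSN with a Gaussian decoder needs $d^{2/3}$ steps. This holds for any depth, latent memory and learned covariance (Sections 3.2 and 3.3).

**3 – Matching construction:** Every distribution in the class has an exact GSN that mixes in $d^{2/3}$ steps. Its decoders are singular Gaussians, and we make no claim that its encoder is efficient (Sections 3.4 and 3.5).

**4 – Imperfect training:** We obtain matching bounds for every error level $\varepsilon\le 1/3$ (Theorem 1).

**5 – The value of a learned covariance:** We also settle the isotropic case, where the exact rate is $d$ (Section 3.6). For diagonal covariances our bounds match when $\varepsilon$ is at least inverse polynomial in $d$. They leave a gap between $d^{2/3}$ and $d$ when $\varepsilon=0$.

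## 2 Moving far with a simple decoder

An exact GSN without memory is a data augmentation sampler (Tanner and Wong, 1987). Augmentations that make the variable of interest conditionally Gaussian have been found for particular models, such as logistic regression (Polson et al., 2013). Our question includes that of the best such augmentation for a general target.

With Gaussian corruption and the true posterior as decoder, the chain is the proximal sampler (Lee et al., 2021; Chen et al., 2022). Its posterior can be sampled exactly by rejection from a Gaussian when the noise variance is of order $1/d$. Fan et al. (2023) showed that variance of order $1/(\sqrt d\log(1/\varepsilon))$ is possible if an error $\varepsilon$ is allowed. Our isotropic upper bounds are close relatives of these results.

The closest earlier lower bound is that of Chewi et al. (2021), who obtained the exponent $1/2$ for the Metropolis-adjusted Langevin algorithm; see also Wu et al. (2022). We borrow their idea of adding a rapid oscillation to a quadratic potential. Their example, however, is easy for a GSN. It is a product measure, and each factor is within a constant multiple of $\mathcal N(0,1)$. An encoder can therefore mark a constant fraction of the coordinates as standard Gaussian and reveal the others, which gives a constant spectral gap. A bound against all latent variables must exclude every decomposition of this sort.

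The query complexity of sampling does not supply such a bound either. A recent preprint (OpenAI, 2026) reaches constant accuracy with $O(d^\gamma)$ first-order queries, for every fixed $\gamma>0$, when the condition number is at most two and the minimizer is known.

The obstruction lies in the reconstruction condition. Given the latent state, the old and new visible states are two draws from one Gaussian $\mathcal N(m,\Sigma)$, so their mean squared distance is $2\operatorname{tr}\Sigma$. If the traces are at most $T$, mixing takes about $d/T$ steps.

Here is an informal account of the exponent, ignoring logarithms. A random perturbation of the potential with correlation length $\sqrt T$ can have amplitude $T/\sqrt d$ and still have a small Hessian. It strongly depletes the density wherever it is $\theta=\sqrt d/T$ standard deviations below its mean. These holes occupy a fraction about $e^{-\theta^2/2}$ of the space. In an exact mixture the covariances have bounded eigenvalues, so a component of trace $T$ covers about $e^{T}$ nearly independent locations. It cannot avoid the holes once $T>\theta^2$, that is, once $T>d^{1/3}$.

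## 3 Mixing times of Gaussian GSNs

We first state the main result. We then prove the lower bounds, and finally construct GSNs that attain them.

### 3.1 Setting and main result

Fix $\alpha\in(0,1/2]$. Let $\mathcal P_d$ be the set of distributions $P$ on $\mathbb R^d$ with density $p=e^{-V}$, where $V\in C^2$ and $\|\nabla^2V-I\|\le\alpha$ everywhere in operator norm. Constants $c,C>0$ depend only on $\alpha$. Throughout, $d$ is larger than a constant depending only on $\alpha$.

A GSN consists of a standard Borel latent space and three kernels, used as follows:

$$H_0\sim f_0(\cdot|X_0),\qquad H_{k+1}\sim f(\cdot|H_k,X_k),\qquad X_{k+1}\sim g(\cdot|H_{k+1}).$$

It is *Gaussian* if $g(\cdot|h)=\mathcal N(m(h),\Sigma(h))$ with $\Sigma(h)\succeq0$. It is *isotropic* if moreover $\Sigma(h)=\sigma(h)^2I$ with $\sigma(h)\ge0$. Its *error* is

$$\mathrm{TV}\big((X_0,H_0),(X_0,H_1)\big)+\mathrm{TV}\big((X_0,H_1),(X_1,H_1)\big),\qquad X_0\sim P,\tag{1}$$

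where TV is the total variation distance between laws. The error vanishes exactly when the two conditions of Theorem 3 of Alain et al. (2015) hold, and we then call the GSN *exact*. By Pinsker's inequality, an excess reconstruction log-loss of $\Delta$ makes the second term at most $\sqrt{\Delta/2}$.

The *mixing time* $\tau$ is the least $k$ such that $\mathrm{TV}(X_k,P)\le1/10$ for every initial law $X_0\sim\mu\le2P$. Define

$$\tau_{\rm full}(d,\varepsilon)=\sup_{P\in\mathcal P_d}\ \inf\{\tau:\text{ Gaussian GSNs for }P\text{ with error at most }\varepsilon\}.$$

Define $\tau_{\rm iso}$ in the same way with isotropic GSNs.

**Theorem 1.** *Let $0\le\varepsilon\le1/3$ and $\Lambda=\min\{d,\log(1/\varepsilon)\}$, with $1/0=\infty$. Then*

$$\frac{c}{\log^3d}\ \le\ \frac{\tau_{\rm full}(d,\varepsilon)}{\min\{1/\varepsilon,\ \sqrt d\,\Lambda^{1/6}\}}\ \le\ C\log^2d,$$

$$\frac{c}{\log^3d}\ \le\ \frac{\tau_{\rm iso}(d,\varepsilon)}{\min\{1/\varepsilon,\ \sqrt d\,\Lambda^{1/2}\}}\ \le\ C\log^2d.$$

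We use the following standard facts (Bakry et al., 2014; Vershynin, 2018).

- Let $X\sim P\in\mathcal P_d$ and let $x_*$ minimize $V$. Then $\mathbb E|X-x_*|^2\le2d$ and $\operatorname{Var}\varphi(X)\le2\,\mathbb E|\nabla\varphi(X)|^2$. If $\varphi$ is 1-Lipschitz, then $\Pr(|\varphi(X)-\mathbb E\varphi(X)|>a)\le2e^{-a^2/4}$.
- *Slepian's inequality.* For a centered Gaussian vector with unit variances, the probability that all coordinates are at most $a$ does not decrease when the covariances increase.
- *Dudley's inequality.* The expected supremum of a centered Gaussian process is at most $C\int_0^\infty\sqrt{\log N(\delta)}\,d\delta$, where $N(\delta)$ is its covering number in the $L^2$ metric.

### 3.2 Narrow decoders give slow chains

We begin by showing that latent memory cannot make up for small covariances. The Hilbert space estimate below follows the pattern of the quantum union bound of Gao (2015).

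**Proposition 2.** *Consider a Gaussian GSN for $P\in\mathcal P_d$ with error at most $\varepsilon$. The mixture $\mathbb E\,g(\cdot|H_0)$ is within total variation $2\varepsilon$ of $P$. If $\Pr(\operatorname{tr}\Sigma(H_0)>T)\le w$, then*

$$\tau\ge\frac{c}{T/d+w+\varepsilon}.$$

**Proof.** Let $\Pi$ be the law of $(X_0,H_0)$ when $X_0\sim P$. Let $F$ and $G$ be the kernels on pairs $(x,h)$ that update $h$ and $x$ respectively. By (1) and the triangle inequality,

$$\mathrm{TV}(\Pi G,\Pi)\le2\,\mathrm{TV}(\Pi F,\Pi)+\mathrm{TV}(\Pi FG,\Pi F)\le2\varepsilon.$$

Taking $x$-marginals proves the first claim.

We next correct the chain so that it preserves $\Pi$. Let $\tilde G$ resample $x$ from $\Pi(x|h)$. The laws $\Pi F$ and $\Pi$ have the same $x$-marginal, so a maximal coupling at each $x$ turns $\Pi F$ into $\Pi$ by changing only $h$, with probability at most $\varepsilon$. Let $\tilde F$ be $F$ followed by this correction. From a start bounded by $2\Pi$, the law of the corrected chain stays bounded by $2\Pi$. The two chains can therefore be coupled for $k$ steps with failure probability at most $6k\varepsilon$.

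Let $\varphi_i(x)$ be $x_i$ minus its median under $P$, clipped to $[-1,1]$. Its variance under $g(\cdot|h)$ is at most $\min\{1,\Sigma_{ii}(h)\}$. Passing to $\Pi(\cdot|h)$ adds at most four times the total variation distance between these two laws. Averaging over $h$ and $i$, we find $\varphi=\varphi_i$ with

$$\|(I-\tilde G)\varphi\|_{L^2(\Pi)}^2\le\delta:=T/d+w+8\varepsilon.$$

On $L^2(\Pi)$, the operator $\tilde G$ is an orthogonal projection. The operator $\tilde F$ is a contraction that fixes $\varphi$, so its adjoint also fixes $\varphi$. Put $v_j=(\tilde F\tilde G)^j\varphi$ and $D=\|\varphi\|^2-\langle\varphi,v_k\rangle$. Then

$$D=\sum_{j<k}\big\langle(I-\tilde G)\varphi,(I-\tilde G)v_j\big\rangle,\qquad \sum_{j<k}\|(I-\tilde G)v_j\|^2\le\|\varphi\|^2-\|v_k\|^2\le2D.$$

Cauchy–Schwarz gives $D\le2k\delta$. Thus $\mathbb E(\varphi(X_k)-\varphi(X_0))^2\le4k\delta$ in the stationary corrected chain.

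Now let $\mu$ be $P$ conditioned on $\varphi>0$. Since $\nabla^2V\preceq2I$, the conditional density of $x_i$ given the other coordinates is at most $1/\sqrt\pi$, and so is its marginal density. Hence

$$\mathbb E_\mu\varphi-\mathbb E_P\varphi=\mathbb E_P|\varphi|\ge1-1/\sqrt\pi>0.4.$$

Started from $\mu\le 2P$, the corrected chain changes the mean of $\varphi$ by at most $\sqrt{8k\delta}$. The original chain therefore has $\mathrm{TV}(X_k,P)\ge0.2-\sqrt{2k\delta}-6k\varepsilon$. This exceeds $1/10$ whenever $k\delta\le10^{-3}$. ∎

### 3.3 A distribution with no wide Gaussian components

We now look for a set that the data avoid and that no wide Gaussian can avoid. The set must work for all means and covariances at once, because the GSN is chosen after the data distribution.

For $\theta\ge1$ write $\beta(\theta)=\Pr(\mathcal N(0,1)\ge\theta)$, and note that $\beta(\theta)\ge e^{-2\theta^2}$.

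**Lemma 3.** *There is a constant $C_0$ with the following property. For $1\le\theta\le\sqrt d$, put*

$$T=\frac{C_0\sqrt d\,\log^{5/2}d}{\theta},\qquad s=\frac{T}{128(\theta^2+\log d)},\qquad\beta=\beta(\theta).$$

*There are $P\in\mathcal P_d$ and a closed set $B$ such that:*

- *$P(B)\le10\beta/d$;*
- *$\mathcal N(m,\Sigma)(B)\ge\beta/16$ for every $m$, whenever $\Sigma\succeq\Sigma'$ for some $\Sigma'\succeq0$ with $\operatorname{tr}\Sigma'=T$ and $\|\Sigma'\|\le s$.*

**Proof.** Put $\ell^2=T/(40\log d)$, so that $1\le\ell\le d$. Let $Z$ be the centered stationary Gaussian field with covariance

$$\kappa(x)=\exp\Big(-\frac{d^2}{\ell^2}\sum_{i=1}^d\big(1-\cos(x_i/d)\big)\Big).$$

This is the characteristic function of the vector $\omega$ with coordinates $(N_i-N_i')/d$, where all $N_i,N_i'$ are independent Poisson variables of mean $d^2/(2\ell^2)$. The field is smooth and has period $2\pi d$ in each coordinate. We will take

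$$p(x)\propto\exp\big(-|x|^2/2+AZ(x)\big),\qquad A=\frac{\log d}{\theta},\qquad B=\{Z\le-\theta\}.$$

*Step 1: the Hessian.* For a unit vector $u$, the bound $\cosh y-1\le y^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm\ell u\cdot\omega}\le e$. By Hölder's inequality, every derivative of $Z$ of order $j\le3$ along unit directions has standard deviation at most $C\ell^{-j}$.

Consider the process $\partial_u^2Z(x)$, indexed by $u$ on the sphere and $x$ in one period. Its $L^2$ diameter is at most $C\ell^{-2}$, and its $L^2$ metric is at most $C\ell^{-2}(|x-x'|+|u-u'|)$. Its covering number at scale $\delta\ell^{-2}$ is therefore at most $(Cd^{3/2}/\delta)^{2d}$. By Dudley's and Markov's inequalities, with probability at least $0.9$,

$$\sup_x\|\nabla^2Z(x)\|\le C_1\ell^{-2}\sqrt{d\log d},\tag{2}$$

where $C_1$ is absolute. Choosing $C_0=40C_1/\alpha$ makes $P\in\mathcal P_d$ on this event. Since $Z$ has a critical point in every period, (2) also implies that $Z$ is $d^3$-Lipschitz.

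*Step 2: samples from a wide Gaussian are far apart.* Fix $\nu=\mathcal N(m,\Sigma')$ with $\operatorname{tr}\Sigma'=T$ and $\|\Sigma'\|\le s$. Call $x,x'$ *separated* if $|x-x'|^2\ge T$ and $\|x-x'\|_\infty\le\pi d$. Since $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$, separated points satisfy $\kappa(x-x')\le d^{-8}$.

Let $x,x'$ be independent draws from $\nu$, and let $\lambda_i\le s$ be the eigenvalues of $\Sigma'$. A Chernoff bound gives

$$\Pr(|x-x'|^2<T)\le e^{T/(8s)}\prod_i\Big(1+\frac{\lambda_i}{2s}\Big)^{-1/2}\le e^{-T/(16s)}=d^{-8}e^{-8\theta^2}.$$

The other requirement fails with probability at most $2de^{-\pi^2d^2/(4s)}$, which is smaller because $s\le d^{2/3}$. So the pair fails to be separated with probability at most $2d^{-8}e^{-8\theta^2}$.

*Step 3: one Gaussian is very unlikely to miss the holes.* Let $B'=\{Z\le-\theta-1/d\}$ and $N=\lceil d^3/\beta\rceil$. Fix $N$ pairwise separated points. By Slepian's inequality, we may compare the values of $-Z$ at these points with $d^{-4}\xi_0+\sqrt{1-d^{-8}}\,\xi_i$, where the $\xi_i$ are independent standard normals. Given $\xi_0\ge-d^2$, each comparison variable exceeds $\theta+1/d$ independently, with probability at least $\beta(\theta+2/d)\ge\beta/2$. Therefore

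$$\Pr_Z(\text{all }N\text{ points miss }B')\le e^{-d^4/2}+e^{-N\beta/2}\le2e^{-N\beta/2}.\tag{3}$$

Now fix instead a realization of $Z$ with $\nu(B')\le\beta/8$, and draw $N$ independent points from $\nu$. They all miss $B'$ with probability at least $e^{-N\beta/4}$. Conditionally on this, they are independent with law at most $2\nu$. By Step 2, some pair then fails to be separated with probability at most $4N^2d^{-8}e^{-8\theta^2}\le1/2$. Fubini's theorem and (3) give

$$\Pr_Z\big(\nu(B')\le\beta/8\big)\le4e^{-N\beta/4}\le4e^{-d^3/4}.\tag{4}$$

*Step 4: all Gaussians at once.* By periodicity, we may restrict $m$ to $[0,2\pi d]^d$. The admissible pairs $(m,\Sigma'^{1/2})$ have a $d^{-6}$-net, in the Euclidean and Frobenius norms, of size $e^{Cd^2\log d}$. By (4), with probability $1-o(1)$, every Gaussian in this net gives $B'$ mass greater than $\beta/8$.

Couple an admissible Gaussian to its neighbor in the net through the same standard normal vector $\xi$. When $|\xi|\le d$, the two samples differ by at most $2d^{-5}$. On the event (2), their values of $Z$ then differ by at most $1/d$. Since $\Pr(|\xi|>d)\le2^{d/2}e^{-d^2/4}\le\beta/16$, every admissible Gaussian gives $B$ mass at least $\beta/16$. The same holds when $\Sigma\succeq\Sigma'$, because $\mathcal N(m,\Sigma)$ is a mixture of translates of $\mathcal N(0,\Sigma')$.

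*Step 5: the data avoid the holes.* Let $\gamma=\mathcal N(0,I)$. With probability at least $0.9$ we have $\gamma(B)\le10\beta$. With probability at least $1/2$ we have $\int Z\,d\gamma\ge0$, and then $\int e^{AZ}d\gamma\ge1$ by Jensen's inequality. On these two events, $P(B)\le e^{-A\theta}\gamma(B)\le10\beta/d$.

The failure probabilities sum to at most $0.7+o(1)$, so a suitable realization of $Z$ exists. ∎

A Gaussian could still escape this lemma by concentrating its variance in a few directions. Such a Gaussian puts too much mass outside the thin shell that contains the data. Combining the two obstructions produces the exponent $1/6$.

**Proposition 4.** *For each $1\le L\le d$ there is $P\in\mathcal P_d$ with the following property. Every Gaussian mixture within total variation $2\varepsilon$ of $P$ gives weight at most $C(1/d+\varepsilon e^{2L})$ to components with*

$$\operatorname{tr}\Sigma>C\sqrt d\,L^{-1/6}\log^{5/2}d.$$

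*For mixtures of isotropic Gaussians, the same holds with $L^{-1/2}$ in place of $L^{-1/6}$, for another choice of $P$.*

**Proof.** Apply Lemma 3 with some $\theta$ satisfying $\theta^2\le L$. Evaluating the mixture on $B$ shows that the components covered by the lemma have total weight at most

$$\frac{16}{\beta}\Big(\frac{10\beta}{d}+2\varepsilon\Big)\le\frac{160}{d}+32\varepsilon e^{2L}.\tag{5}$$

In the isotropic case, take $\theta^2=\max\{1,L/256\}$. Then $T/d\le s$, so the choice $\Sigma'=(T/d)I$ covers every component of trace greater than $T$.

In the general case, take $\theta=L^{1/6}$, so that $s\ge c\sqrt{d/L}\,\log^{3/2}d$. The choice $\Sigma'=(T/\operatorname{tr}\Sigma)\Sigma$ covers every component with $\operatorname{tr}\Sigma>T$ and $\|\Sigma\|\le s$. It remains to bound the weight of the components with $\|\Sigma\|>s$.

Let $R=\mathbb E_P|X-x_*|\le\sqrt{2d}$. Lipschitz concentration with $a^2=8L+4\log d$ shows that the shell

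$$S=\big\{x:\ \big||x-x_*|^2-R^2\big|\le v\big\},\qquad v=C\sqrt{dL\log d},$$

satisfies $P(S^c)\le2e^{-2L}/d$.

Suppose $\Sigma$ has an eigenvalue $\lambda>s$. Conditionally on the other principal components, $|x-x_*|^2=\lambda(\xi+a_1)^2+a_2$ with $\xi$ standard normal. The values of $\xi$ that put $x$ in $S$ have Lebesgue measure at most $2\sqrt{2v/s}$. This is at most $2\sqrt L$, because $v/s\le CL/\log d$. A centered interval maximizes Gaussian measure for a given length, so the component gives $S^c$ mass at least $\beta(\sqrt L)\ge e^{-2L}$. Such components therefore have total weight at most $2/d+2\varepsilon e^{2L}$. Adding (5) completes the proof. ∎

**Proof of the lower bounds in Theorem 1.** Let $q=1/6$ for general decoders and $q=1/2$ for isotropic ones. Propositions 2 and 4 give, for each $L\in[1,d]$, a distribution on which

$$\tau\ge c\min\Big\{\frac{e^{-2L}}{\varepsilon},\ \frac{\sqrt d\,L^q}{\log^{5/2}d}\Big\}.$$

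If $\varepsilon>d^{-2}$, take $L=1$ and use $\Lambda^q\le\sqrt{2\log d}$. Otherwise take $L=\Lambda/4$, for which $e^{-2L}/\varepsilon\ge\varepsilon^{-1/2}\ge d$. ∎

### 3.4 From a partial mixture to a GSN

For the upper bounds, we do not need to write all of $P$ as a mixture of wide Gaussians. A constant fraction is enough, since the encoder can tell the decoder to stay in place on the rest. This is the splitting device of Nummelin (1978).

**Lemma 5.** *Let $X$ be Gaussian conditionally on $Y$, let $\mathcal A$ be an event, and let $0<t_*\le1$. Assume that*

1. *$\Pr(X\in\cdot\,,\mathcal A)\le6P$;*
2. *$\rho:=\Pr(\mathcal A^c)\le10^{-6}t_*$;*
3. *$\operatorname{Var}_P\varphi\le t_*^{-1}\,\mathbb E\operatorname{Var}(\varphi(X)|Y)+1/200$ for all measurable $\varphi:\mathbb R^d\to[0,2]$.*

*Put $a(Y)=\Pr(\mathcal A|Y)$. Then $P$ has a GSN with error at most $\mathbb E[a(1-a)]$ and $\tau\le\lceil1000/t_*\rceil$. Each of its decoders is a point mass or a conditional law of $X$ given $Y$.*

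**Proof.** Define a law $\Pi$ of $(x,h)$ as the sum of two measures. The first is $\frac16\Pr((X,Y)\in\cdot\,,\mathcal A)$. The second gives $x$ the remaining measure $P-\frac16\Pr(X\in\cdot\,,\mathcal A)$ and sets $h=(\text{stay},x)$. The $x$-marginal of $\Pi$ is $P$.

Let both $f_0$ and $f$ sample from $\Pi(h|x)$. Decode $(\text{stay},x)$ as $\delta_x$, and decode $y$ by the law of $X$ given $Y=y$. The first term of (1) vanishes. The decoder at $y$ differs from $\Pi(\cdot|y)$ only by the conditioning on $\mathcal A$, which costs at most $1-a(y)$ in total variation. The error is thus at most $\frac16\mathbb E[a(1-a)]\le\rho$.

Let $K$ be the kernel on $x$ obtained by alternating the true conditionals of $\Pi$. It is a positive semidefinite contraction on $L^2(P)$. For $0\le\varphi\le2$,

$$\langle\varphi,(I-K)\varphi\rangle=\tfrac16\,\mathbb E\big[a\operatorname{Var}(\varphi(X)|Y,\mathcal A)\big]\ge\tfrac16\big(\mathbb E\operatorname{Var}(\varphi(X)|Y)-4\rho\big).$$

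For $\mu\le2P$, the density $\varphi_k=K^k(d\mu/dP)$ takes values in $[0,2]$. The spectral theorem gives $\langle\varphi_k,(I-K)\varphi_k\rangle\le1/(2k)$. With $k=\lceil1000/t_*\rceil$, we obtain

$$\operatorname{Var}_P\varphi_k\le\frac{3/k+4\rho}{t_*}+\frac1{200}\le\frac1{100}.$$

Hence $\mathrm{TV}(\mu K^k,P)\le1/20$. Coupling with the actual GSN adds at most $2k\rho<1/20$. ∎

To verify these assumptions, we need to know how a small amount of Gaussian noise changes $P$. Write $p_t$ for the density of $P*\mathcal N(0,tI)$, and also for this measure. The following lemma is proved in the Appendix.

**Lemma 6.** *Let $P\in\mathcal P_d$, translated so that $x_*=0$.*

*(a) If $1\le j\le d$ and $t\le\frac14\sqrt{j/d}$, then $p_t\big\{\log(p_t/p)>16t\sqrt{dj}\big\}\le e^{-j}$.*

*(b) If $0<t\le1$ and $|x|\le3\sqrt d$, then $|\nabla\log p_t(x)|\le C\sqrt d$ and $|\partial_t\log p_t(x)|\le Cd$.*

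*(c) Let $M'\sim p_{t_0}$ and $X|M'\sim\mathcal N(M',t_1I)$, with $t_1>0$ and $t=t_0+t_1\le1$. For $0\le\varphi\le2$,*

$$\operatorname{Var}_P\varphi\le\frac3{t_1}\,\mathbb E\operatorname{Var}(\varphi(X)|M')+Ct\sqrt d.$$

### 3.5 Decoding in a random subspace

In our construction, the decoder adds noise and the encoder removes it. The noise is confined to a random subspace. Its dimension is low enough that, with high probability, every point the decoder is likely to reach avoids the places where the mixture would outweigh the data.

**Proposition 7.** *Let $P\in\mathcal P_d$ and $\log d\le L\le d$. There is a Gaussian GSN with error at most $e^{-L}$ and $\tau\le C\sqrt d\,L^{1/6}\log d$. When $L=d$, it is exact.*

**Proof.** Assume $x_*=0$, and put

$$r=\lceil L^{1/3}\rceil,\qquad\eta=\frac1{\sqrt{dL}\,\log d}.$$

Draw independently $M\sim P$, a $d\times r$ matrix $U$ of standard normals, and $z\sim\mathcal N(0,I_r)$. Set

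$$Y=(M,U),\qquad X=M+\sqrt\eta\,Uz.$$

Given $Y$, the law of $X$ is $\mathcal N(M,\eta UU^\top)$. Given $z$ alone, it is $p_{\eta|z|^2}$. Define

$$J(z)=\log\frac{p_{\eta|z|^2}}{p}\big(M+\sqrt\eta\,Uz\big),\qquad b(u)=1+\frac{(u-10r)_+}{8}.$$

Note that $b(u)\ge u/16$ for $u\ge20r$. Call $Y$ *good* if $|M|\le2\sqrt d$, $\|U\|\le3\sqrt d$, and

$$J(z)\le b(|z|^2)\quad\text{whenever }|z|^2\le200L.\tag{6}$$

*Step 1: most values of $Y$ are good.* The two norm bounds fail with probability at most $e^{-cd}$. When they hold, every $z$ in (6) has $\eta|z|^2\le1$ and $|M+\sqrt\eta\,Uz|\le3\sqrt d$, because $\eta L\le1/\log d$. By Lemma 6(b), $J$ is $Cd$-Lipschitz on this ball, and so is $b(|z|^2)$. Since $b\ge1$, it suffices to prove $J(z)\le b(|z|^2)/2$ on a fixed $d^{-2}$-net of the ball. We can choose this net with at most $d^{3r}$ points.

Fix a net point, and put $u=|z|^2$, $t=\eta u$ and $j=5r\log d+u/400\le d$. Lemma 6(a) applies, since

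$$t\sqrt d=\frac{u}{\sqrt L\log d}\le\frac{\sqrt{200u}}{\log d}\le\frac{\sqrt j}{4}.$$

Except with probability $e^{-j}\le d^{-5r}$, it gives

$$J(z)\le\frac{16u\sqrt{j/L}}{\log d}.$$

If $u\le20r$, the right side is at most $C\sqrt{r^3/(L\log d)}\le1/2$. If $20r<u\le200L$, it is at most $Cu/\sqrt{\log d}\le u/32$. In both cases it is at most $b(u)/2$. A union bound shows that $Y$ is good with probability at least $1-2d^{-2}$.

*Step 2: the far tails when $L=d$.* Since $p_t\le p(0)$ and $\nabla^2V\preceq2I$, we have $\log(p_t/p)(x)\le|x|^2$. For good $Y$ and $u=|z|^2>200d$, this gives

$$J(z)\le8d+18\eta du=8d+\frac{18u}{\log d}\le\frac u{16}\le b(u).$$

So when $L=d$, the inequality in (6) holds for every $z$.

*Step 3: domination and error.* If $L=d$, let $\mathcal A=\{Y\text{ is good}\}$. If $L<d$, let $\mathcal A$ also require $|z|^2\le200L$. Conditionally on $z$, the variable $X$ has density $p_{\eta|z|^2}$. On $\mathcal A$, it lies in the set where this density is at most $e^{b(|z|^2)}p$. Averaging over $z$ gives the first assumption of Lemma 5, because

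$$\mathbb E\,e^{b(|z|^2)}\le e\big(1+e^{-5r/4}(4/3)^{r/2}\big)\le6.$$

If $L=d$, then $a(Y)\in\{0,1\}$, so the error bound of Lemma 5 is zero. Otherwise that bound is at most $\Pr(|z|^2>200L)\le2^{r/2}e^{-50L}\le e^{-L}$.

In both cases $\rho\le2/d$. We take $t_*=\eta r/96\ge cd^{-2/3}/\log d$, so the second assumption holds.

*Step 4: the variance inequality.* Let $z'$ be an independent copy of $z$, and put $X'=M+\sqrt\eta\,Uz'$. Then

$$\mathbb E\operatorname{Var}(\varphi(X)|Y)=\tfrac12\,\mathbb E(\varphi(X)-\varphi(X'))^2.$$

Since $r\to\infty$ with $d$, we have, with probability at least $1/4$,

$$|z|^2,|z'|^2\in[r/2,2r]\qquad\text{and}\qquad0\le z\cdot z'\le r/4.$$

Fix such $z,z'$. Comparing covariances shows that $(X,X')$ has the law of a common point $M'\sim p_{t_0}$ plus two independent isotropic Gaussian noises, where $t_0=\eta\,z\cdot z'$. The noise in $X$ has variance $t_1=\eta|z|^2-t_0\ge\eta r/4$. By conditional independence and Lemma 6(c),

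$$\mathbb E\big[(\varphi(X)-\varphi(X'))^2\,\big|\,z,z'\big]\ge\mathbb E\operatorname{Var}(\varphi(X)|M')\ge\frac{\eta r}{12}\big(\operatorname{Var}_P\varphi-C\eta r\sqrt d\big)_+.$$

As $\eta r\sqrt d\le2/\log d$, the third assumption follows. Lemma 5 now gives $\tau\le C/(\eta r)$, which is the claimed bound. ∎

### 3.6 Isotropic decoders

If the noise must fill all $d$ directions, we lose the factor $r$.

**Proposition 8.** *Let $P\in\mathcal P_d$ and $\log d\le L\le d$. There is an isotropic GSN with error at most $e^{-L}$ and $\tau\le C\sqrt{dL}\,\log d$. When $L=d$, it is exact.*

**Proof.** Keep $x_*=0$ and the same $\eta$. Let $Y=M\sim P$ and $X=M+\sqrt\eta\,\xi$, with $\xi\sim\mathcal N(0,I_d)$. Lemma 6(c) gives the third assumption of Lemma 5 with $t_*=\eta/3$.

If $L<d$, take $\mathcal A=\{p_\eta(X)\le e\,p(X)\}$, which gives the first assumption. Lemma 6(a) with $j=L$ gives $\rho\le e^{-L}=o(t_*)$, and the error is at most $\rho$.

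If $L=d$, take $\mathcal A=\{|M|\le2\sqrt d\}$. Then $\rho\le e^{-cd}$, and the error is zero because $\mathcal A$ depends only on $Y$. Let $\tilde p$ be the density of $X$ restricted to $\mathcal A$. For $|x|\le4\sqrt d$, convexity of $V$ gives

$$\tilde p(x)\le p_\eta(x)\le p(x)\,e^{\eta|\nabla V(x)|^2/2}\le2p(x).$$

For $|x|>4\sqrt d$, the noise must have length at least $|x|/2$, so

$$\tilde p(x)\le p(0)\Pr\big(\sqrt\eta\,|\xi|\ge|x|/2\big)\le p(x)\,e^{|x|^2}\,2^{d/2}e^{-|x|^2/(16\eta)}\le p(x).$$

Lemma 5 applies in both cases. ∎

**Proof of the upper bounds in Theorem 1.** Apply Propositions 7 and 8 with $L=\max\{\Lambda,\log d\}\le\Lambda\log d$. The error is at most $\varepsilon$, and the mixing times are at most $C\sqrt d\,\Lambda^{1/6}\log^2d$ and $C\sqrt d\,\Lambda^{1/2}\log^2d$.

For the remaining term, let the encoder output a fresh draw from $P$ with probability $\varepsilon$, and its own input otherwise. Let $f_0$ do the same, and decode $h$ as $\delta_h$. This isotropic GSN has error at most $\varepsilon$ and $\tau\le\lceil2/\varepsilon\rceil$. ∎

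### 3.7 A note about scope

The lower bounds hold for singular and nonsingular covariances alike. The hard distribution is allowed to depend on $d$ and $\varepsilon$. The upper bounds use singular covariances and encoders built from $P$. They show that the lower bounds cannot be raised within this model, and they are not training algorithms.

Factorized Gaussian decoders, which Alain et al. (2015) use for real-valued data, lie between our two classes. When $\varepsilon\ge d^{-a}$ for a fixed $a$, their optimal rate is therefore $\min\{1/\varepsilon,\sqrt d\}$ up to logarithms. We have not determined their exponent at $\varepsilon=0$, which lies in $[2/3,1]$.

The lower bounds do not extend to decoders that are mixtures of two possibly singular Gaussians. Let $H$ be the unordered pair consisting of $X$ and a fresh draw from $P$, and let the decoder pick one of the two uniformly. This GSN is exact and has $\tau\le3$.

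## 4 Conclusion

We have determined, up to logarithms, the best worst-case warm-start mixing time of a Gaussian GSN on well-conditioned log-concave data. With suitable latent variables, the two consistency conditions can always be met exactly. Learning the decoder's covariance then reduces the number of steps from $d$ to $d^{2/3}$, and no further depth or memory lowers that exponent. Tolerating an error of $1/d$ reduces the number of steps to $d^{1/2}$, at which point isotropic decoders do as well as any other Gaussian ones.

## Appendix: The effect of a small amount of Gaussian noise

We prove Lemma 6. Obtaining an exponential moment from a change of variables is a device familiar on Wiener space (Üstünel and Zakai, 2000). Part (c) uses a standard variance decomposition, related to the analysis of the proximal sampler under a Poincaré inequality (Chen et al., 2022).

**Proof of Lemma 6.** Write $p_t=e^{-V_t}$. Convolution preserves log-concavity, so $\nabla^2V_t\succeq0$. Differentiating $p_t(x)=\mathbb Ee^{-V(x-\sqrt t\xi)}$ expresses $\nabla^2V_t$ as an average of $\nabla^2V$ minus a covariance matrix, so $\nabla^2V_t\preceq2I$. The heat equation reads

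$$\partial_t\log p_t=\tfrac12W_t,\qquad W_t=|\nabla V_t|^2-\Delta V_t.$$

For $|a|\le1/4$, the map $x\mapsto x-a\nabla V_t(x)$ is a diffeomorphism. Using smoothness and the bound $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, we get

$$1=\int p_t(x-a\nabla V_t)\det(I-a\nabla^2V_t)\,dx\ge\mathbb E_{p_t}\exp\big(aW_t-a^2|\nabla V_t|^2-4a^2d\big).$$

Since $|\nabla V_t|^2\le W_t+2d$, it follows that $\mathbb E_{p_t}e^{(a-a^2)W_t}\le e^{6a^2d}$. Every $|\lambda|\le1/8$ equals $a-a^2$ for some $|a|\le4|\lambda|/3$. Hence

$$\mathbb E_{p_t}e^{\lambda W_t}\le e^{11\lambda^2d}\qquad\text{for }|\lambda|\le1/8.\tag{7}$$

*(a)* Fix a set $B$ of positive measure and put $y(t)=-\log p_t(B)$. Then $y'=-\frac12\mathbb E_{p_t}[W_t|B]$. Jensen's inequality and (7), with $\lambda=\frac18\sqrt{j/d}$, give

$$|y'|\le\frac{y+11\lambda^2d}{2\lambda}\le4\sqrt{d/j}\,(y+j).$$

Suppose that $t\le\frac14\sqrt{j/d}$ and $y(t)\le j$. Grönwall's inequality yields

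$$y(0)-y(t)\le2j\big(e^{4t\sqrt{d/j}}-1\big)\le16t\sqrt{dj}.$$

If the set in (a) has positive measure, its definition gives $y(0)-y(t)>16t\sqrt{dj}$. It must therefore have $y(t)>j$.

*(b)* Let $X'\sim p_t$. Since $\mathbb E\nabla V_t(X')=0$ and $\mathbb E|X'|^2\le3d$, we have $|\nabla V_t(x)|\le2\,\mathbb E|x-X'|\le C\sqrt d$. Together with $0\le\Delta V_t\le2d$, this gives $|W_t(x)|\le Cd$.

*(c)* Let $\bar\varphi(m)=\mathbb E[\varphi(X)|M'=m]$. Differentiating the Gaussian kernel and applying Cauchy–Schwarz in each unit direction gives

$$|\nabla\bar\varphi(m)|^2\le\frac{\operatorname{Var}(\varphi(X)|M'=m)}{t_1}.$$

Poincaré constants are subadditive under convolution, so that of $p_{t_0}$ is at most $2+t_0$. Therefore

$$\operatorname{Var}_{p_t}\varphi=\mathbb E\operatorname{Var}(\varphi(X)|M')+\operatorname{Var}\bar\varphi(M')\le\frac{2+t}{t_1}\,\mathbb E\operatorname{Var}(\varphi(X)|M').$$

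Finally, (7) with $\lambda=\pm d^{-1/2}$ gives $\mathbb E_{p_t}|W_t|\le C\sqrt d$. Integrating the heat equation gives $\mathrm{TV}(p_t,P)\le Ct\sqrt d$. The claim follows from $\operatorname{Var}_P\varphi\le\operatorname{Var}_{p_t}\varphi+4\,\mathrm{TV}(p_t,P)$. ∎
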